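\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Py}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Testing for Anomalies: The Optimal Error up to a Constant Factor, and Its Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent performs $N$ adaptively chosen experiments and must then decide whether a system is free of anomalies. The probability of passing an unsafe system is to be minimized, subject to a false-alarm probability of at most $\epsilon_N$. For homogeneous systems and a fixed false-alarm level, the known bounds on the optimal value differ by a polynomial factor in $N$. Here the optimal value is determined up to a constant factor, by one formula that is valid from constant to exponentially small $\epsilon_N$. The formula covers heterogeneous systems and, under moment and non-degeneracy conditions, every finite active testing problem whose Kullback-Leibler game has a unique solution. A deterministic strategy attains it. For non-lattice problems and a fixed false-alarm level, the optimal value is further characterized up to a factor $1+o(1)$.
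\end{abstract}

\section{Introduction}
Suppose that a system made of several components has to be certified as safe. An agent may probe one component at a time, and each probe returns a noisy indication of whether that component is anomalous. After $N$ probes the agent must decide. A safe system should pass with probability at least $1-\epsilon_N$. We study the smallest achievable probability $\phi_N^*$ that an unsafe system passes.

Kartik, Nayyar and Mitra \cite[Theorem 2]{knm} bounded $-\log\phi_N^*$ for \emph{homogeneous} systems, whose components are statistically identical. For a fixed false-alarm level, their bounds give the terms of order $N$ and $\sqrt N$ and leave a gap of order $\log N$, with an undetermined coefficient. For small $\epsilon_N$ the gap is at least $\log(1/\epsilon_N)$. Homogeneity is essential to their argument, because it makes an averaged log-likelihood ratio an i.i.d.\ sum under every strategy. They left open both the logarithmic term and the extension to general active testing.

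Our contributions are the following.
\begin{enumerate}
\item We determine $-\log\phi_N^*$ up to an additive constant, uniformly over $e^{-c_0N}\le\epsilon_N\le1-e^{-c_0N}$ for some $c_0>0$ (Theorem \ref{thm1}). In particular, the logarithmic term is $\frac12\log N$.
\item We need neither homogeneity nor the component structure. The result holds for general finite sets of experiments and alternatives when the associated zero-sum game has a unique solution.
\item We give a deterministic strategy that is optimal up to a constant factor. In the anomaly model it coincides with the strategy of \cite{knm}.
\item For non-lattice problems and a fixed false-alarm level, we show that the remaining bounded term converges. We find the exact dependence of its limit on the level and on the prior (Theorem \ref{thm2}).
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{knm}. The error exponent of the general fixed-horizon problem was found by the same authors in \cite{knm2}. We know of no earlier determination of even the $\sqrt N$ term for heterogeneous systems. With one experiment and one alternative, the expansion up to $o(1)$ goes back to Strassen \cite{strassen}; see also \cite{moulin}, and \cite{lungu} for exponentially small levels.

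Much of active testing concerns the sequential setting of Chernoff \cite{chernoff,nitin,nj}, where the cost is an expected stopping time. Higher-order results in that setting are due to Keener \cite{keener}, to Lalley and Lorden \cite{lalley}, who use an inward drift to keep the evidence balanced, and recently to Peng and Cheng \cite{peng}. The fixed-horizon problem requires more than an expectation. We need the distribution of the evidence to within $O(1/\sqrt N)$, together with a matching bound for all strategies. General martingale Berry-Esseen theorems lose a factor $\log N$ at this accuracy \cite{bolt}.

Several of our tools are borrowed. The decomposition of the evidence into an average and an imbalance, and an exponential moment bound on the imbalance, are from \cite{knm}. Our drift argument is that of Hajek \cite{hajek}. Coupling strategies through pre-drawn observation streams is standard in bandit theory. Identity \eqref{wald} is a form of Wald's identity, used in the spirit of Nagaev's eigenfunction method \cite{nagaev}. The signed root in Definition \ref{psidef} comes from saddlepoint approximation \cite{lr}.

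\subsection{Notation}
Logarithms are natural. We write $H(p,p')=-\sum p\log p'$ for cross-entropy and $D(p\|p')$ for Kullback-Leibler divergence. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$. The all-ones vector is $\one$, the dot product is bilinear, and $\|\cdot\|$ is the maximum norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ have their usual meaning for vectors and functions. Unless another condition is shown, $\Py$ and $\E$ refer to a safe system.

The positive constants $C$ and $c$ depend only on the observation densities and may change from line to line. Subscripts, as in $C_x$, indicate further dependence.

\section{Problem Formulation}
The hypothesis $X$ takes values in $\{0,1,\dots,M\}$, and $X=0$ means that the system is safe. The prior on the alternatives is $\tilde\rho(j)=\Py[X=j\mid X\ne0]>0$. The set $\cU$ of experiments is finite. At time $n$ the agent selects $U_n\in\cU$, using the past and, if it wishes, private randomness. Given $X=j$ and $U_n=u$, the observation $Y_n$ has density $p_j^u$, independently of the past. After $N$ experiments the agent declares the system safe ($\hat X_N=0$) or unsafe.

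\begin{definition}
The correct-verification and incorrect-verification probabilities are
\[
\psi_N=\Py[\hat X_N=0\mid X=0],\qquad \phi_N=\Py[\hat X_N=0\mid X\neq0].
\]
\end{definition}

Optimizing over selection strategies $g$ and inference strategies $f$ gives the problem
\begin{equation}\tag{P1}\label{opt}
\phi_N^*=\inf_{f,g}\{\phi_N:\ \psi_N\ge1-\epsilon_N\}.
\end{equation}

The \emph{anomaly model} of \cite{knm} is the case in which $\cU=\{1,\dots,M\}$, $p_j^u=p_0^u$ for $j\ne u$, and $p_u^u$ and $p_0^u$ are distinct and mutually absolutely continuous. It is homogeneous if the pair $(p_0^u,p_u^u)$ is the same for all $u$.

\section{Main Results}
We begin with the quantities that appear in the theorems.

\begin{definition}
For $j=1,\dots,M$, let
\[
\lambda_j(u,y)=\log\frac{p_0^u(y)}{p_j^u(y)},\qquad D_j^u=\E\lambda_j(u,Y),\qquad Z_n(j)=\sum_{i=1}^n\lambda_j(U_i,Y_i),
\]
where $Y\sim p_0^u$. As in \cite{knm}, the \emph{confidence level} is
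\[
\cC_N=-\log\sum_{j=1}^M\tilde\rho(j)e^{-Z_N(j)}.
\]
\end{definition}

\begin{assumption}\label{a1}
For some $t>0$, we have $\E e^{t|\lambda_j(u,Y)|}<\infty$ for all $j$ and $u$.
\end{assumption}

\begin{definition}
With $\alpha$ ranging over distributions on $\cU$ and $\beta$ over distributions on $\{1,\dots,M\}$, let
\[
D^*=\max_\alpha\min_j\sum_u\alpha(u)D_j^u=\min_\beta\max_u\sum_j\beta(j)D_j^u.
\]
\end{definition}

\begin{assumption}\label{a2}
The optimizers $\alpha^*$ and $\beta^*$ are unique, $D^*>0$, and
\[
V^*\doteq\sum_u\alpha^*(u)\operatorname{Var}\Big(\sum_j\beta^*(j)\lambda_j(u,Y)\Big)>0.
\]
\end{assumption}

Uniqueness holds for an open dense set of matrices $(D_j^u)$ \cite{bks}. Assumption \ref{a2} is automatic in the anomaly model (Corollary \ref{cor}). Assumptions \ref{a1} and \ref{a2} are in force from now on.

Let $\cS$ and $\cJ$ be the supports of $\alpha^*$ and $\beta^*$, and let $A=(D_j^u)_{j\in\cJ,u\in\cS}$. When $\lambda$, $Z_n$ and $\beta^*$ are used as vectors, they are restricted to $\cJ$. Likewise, $\alpha^*$ is restricted to $\cS$. For $x\in\R^{\cJ}$ we put $\bar x=\beta^*\cdot x$.

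\begin{lemma}\label{game}
The matrix $A$ is square and invertible, $A\alpha^*=D^*\one$ and $A^{\mathsf T}\beta^*=D^*\one$. For $j\notin\cJ$ we have $\sum_u\alpha^*(u)D_j^u>D^*$. Moreover, there is $\kappa>0$ such that
\begin{equation}\label{sharp}
\min_{j\in\cJ}\sum_uh_uD_j^u\le-2\kappa\|h\|_1
\end{equation}
for all $h\in\R^{\cU}$ with $\sum_uh_u=0$ and $h_u\ge0$ for $u\notin\cS$.
\end{lemma}

\begin{lemma}\label{cgf}
For complex $z$ near $0$, there are unique analytic functions $\omega(z)\in\mathbb C^{\cJ}$ and $\Lambda(z)\in\mathbb C$ that vanish at $0$ and satisfy
\begin{equation}\label{eig}
\E e^{\omega(z)\cdot\lambda(u,Y)}=e^{\Lambda(z)}\quad\text{for all }u\in\cS,\qquad \one\cdot\omega(z)=z.
\end{equation}
They are real for real $z$, and $\omega'(0)=\beta^*$, $\Lambda'(0)=D^*$, $\Lambda''(0)=V^*$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{game} and \ref{cgf}]
See Appendix \ref{appA}.
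\end{proof}

\begin{definition}\label{psidef}
Let $T^*=\Lambda'''(0)$. For real $z$ near $0$, let
\[
r(z)=-\operatorname{sgn}(z)\sqrt{2\big(z\Lambda'(z)-\Lambda(z)\big)}.
\]
This function is analytic, with $r'(0)=-\sqrt{V^*}$. Define $\Psi$ near $0$ by
\[
\Psi(r(z))=\Lambda'(z)+\tfrac12r(z)^2.
\]
\end{definition}

Inverting the series for $r(z)$ gives
\begin{equation}\label{series}
\Psi(r)=D^*-\sqrt{V^*}\,r+\Big(\frac12+\frac{T^*}{6V^*}\Big)r^2+O(r^3).
\end{equation}

\begin{definition}[Balancing Strategy]\label{bal}
Fix an \emph{offset} $x\in\R^{\cJ}$ with $\bar x=0$. The \emph{imbalance} at time $n$ is
\[
\zeta_n=x+Z_n-\bar Z_n\one.
\]
At time $n+1$, the balancing strategy selects the first $u\in\cS$ that minimizes $(A^{-1}\zeta_n)_u/\alpha^*(u)$. The \emph{prior offset} is $x_j=-\log\tilde\rho(j)-H(\beta^*,\tilde\rho)$.
\end{definition}

\subsection{Non-asymptotic Results}

\begin{theorem}\label{thm1}
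There are positive constants $c_0$, $K_0$ and $N_0$, depending only on the densities and the prior, such that for all $N\ge N_0$ and all $\epsilon_N\in[e^{-c_0N},1-e^{-c_0N}]$,
\begin{equation}\label{main}
\left|-\log\phi_N^*-N\Psi\Big(\frac{Q^{-1}(\epsilon_N)}{\sqrt N}\Big)-\frac12\log N\right|\le K_0.
\end{equation}
The balancing strategy with the prior offset, followed by a threshold test on $\cC_N$, is feasible in \eqref{opt}, and its $\phi_N$ also satisfies \eqref{main}.
\end{theorem}

By \eqref{series}, a fixed level $\epsilon_N=\epsilon$ gives
\begin{equation}\label{third}
-\log\phi_N^*=ND^*-\sqrt{NV^*}\,Q^{-1}(\epsilon)+\tfrac12\log N+O(1).
\end{equation}

\begin{corollary}[Heterogeneous Systems]\label{cor}
Every anomaly model that satisfies Assumption \ref{a1} also satisfies Assumption \ref{a2}, so \eqref{main} and \eqref{third} hold for it. Let $D_u$, $V_u$ and $\Lambda_u$ be the mean, variance and cumulant generating function of $\lambda_u(u,Y)$. Then
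\[
\frac1{D^*}=\sum_u\frac1{D_u},\qquad V^*=\sum_u\Big(\frac{D^*}{D_u}\Big)^3V_u,\qquad \Lambda^{-1}=\sum_u\Lambda_u^{-1},
\]
where the last identity concerns inverse functions near $0$. With the prior offset, the balancing strategy probes a component that minimizes $Z_n(u)-\log\tilde\rho(u)$.
\end{corollary}
\begin{proof}
The matrix $(D_j^u)$ is diagonal, and the distribution proportional to $1/D_u$ equalizes the payoffs for both players. This gives $D^*$. Any optimizers satisfy $\alpha(u)\ge D^*/D_u\ge\beta(u)$, and summing over $u$ forces equality. Each $V_u$ is positive, since distinct and mutually absolutely continuous laws cannot have a constant likelihood ratio. Finally, \eqref{eig} reads $\omega_u(z)=\Lambda_u^{-1}(\Lambda(z))$, and $(A^{-1}\zeta_n)_u/\alpha^*(u)=\zeta_n(u)/D^*$.
\end{proof}

The same $D^*$, $V^*$ and $\Lambda$ apply if alternatives with several simultaneous anomalies are added. Such alternatives have payoff at least $2D^*$ against $\alpha^*$, so they lie outside $\cJ$.

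\begin{remark}
Theorem 2 of \cite{knm} is stated under a second-moment condition. Its achievability proof, however, uses the finiteness of $\E e^{t\lambda_u(u,Y)}$ for some $t>0$. Since $\E e^{-\lambda_u(u,Y)}\le1$, this is exactly Assumption \ref{a1}. For homogeneous systems and fixed $\epsilon$, the converse half of \eqref{third} can be read off from \cite{knm} by taking $\eta=\sqrt N$ there. The achievability bound in \cite{knm} then has a negative multiple of $\log N$ in place of $\frac12\log N$.
\end{remark}

\subsection{Exact Asymptotics for Non-lattice Systems}

\begin{assumption}\label{a3}
With $U\sim\alpha^*$ and $Y\sim p_0^U$, we have $|\E e^{it\cdot\lambda(U,Y)}|<1$ for every nonzero $t\in\R^{\cJ}$.
\end{assumption}

In the anomaly model this holds whenever each $\lambda_u(u,Y)$ is non-lattice, for example with Gaussian observations.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{a3} also holds. There is a constant $\Delta$, depending only on the densities, such that for every prior and every fixed $\epsilon_N=\epsilon\in(0,1)$, with $q=Q^{-1}(\epsilon)$,
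\begin{align*}
-\log\phi_N^*={}&ND^*-\sqrt{NV^*}\,q+\frac12\log(2\pi NV^*)\\
&+\frac{q^2}2+\frac{T^*}{6V^*}(q^2-1)+D(\beta^*\|\tilde\rho)-\Delta+o(1).
\end{align*}
\end{theorem}

\begin{remark}
The constant $\Delta$ is a limit of quantities computed from finite-horizon dynamic programs; see \eqref{mudef} and \eqref{Deltadef}. We have no closed form for it in general. With one experiment and one alternative it equals $0$, and the theorem reduces to Strassen's expansion.
\end{remark}

\section{Outline of Proofs of Theorems \ref{thm1} and \ref{thm2}}
Histories with zero density under $X=0$ may always be declared unsafe. A change of measure then gives
\begin{equation}\label{com}
\phi_N=\E[e^{-\cC_N};\hat X_N=0].
\end{equation}
Thus the whole analysis takes place under $X=0$.

Besides the balancing strategy, we use a \emph{reference strategy}. At each step it tosses a fair coin, and either applies the balancing rule or draws the experiment from $\alpha^*$. Let $\cF_n$ denote the history up to time $n$, including the coins. For the reference strategy, $u\in\cS$ and $j\in\cJ$, define $B_0^{u,j}=0$ and
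\[
B_{n+1}^{u,j}=\begin{cases}\big(B_n^{u,j}+D_j^u-\lambda_j(u,Y_{n+1})-\kappa\big)^+&\text{if }U_{n+1}=u,\\ B_n^{u,j}&\text{otherwise.}\end{cases}
\]
Put $R_n=\|\zeta_n\|+\sum_{u,j}B_n^{u,j}$ for the reference strategy, and $R_n=\|\zeta_n\|$ for the balancing strategy. The first step is to show that $R_n$ stays of constant order.

\begin{lemma}[Drift]\label{drift}
There are $\gamma>0$ and $\varrho<1$ with the following property. For either strategy and any offset, there is an adapted process $W_n\ge e^{\gamma R_n}$ with $W_0\le C_x$ and
\begin{equation}\label{lyap}
\E[W_{n+1}\mid\cF_n]\le\varrho W_n+C,\qquad\E[W_{n+1}^2\mid\cF_n]\le CW_n^2.
\end{equation}
In particular, $\sup_n\E W_n\le C_x$ and $\limsup_n\E W_n\le C$. Moreover,
\begin{equation}\label{easy}
\Py[Z_n(j)\le n(D^*+c)]\le C_xe^{-cn}\qquad\text{for }j\notin\cJ.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
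\end{proof}

Without homogeneity, the law of $\bar Z_N$ depends on the strategy, so we compare strategies path by path. For each $u$, draw in advance an independent i.i.d.\ stream with density $p_0^u$. The $i$-th use of $u$ returns the $i$-th entry of that stream. Run the reference strategy and an arbitrary strategy $g$ on the same streams. Let $\nu_n(u)$ be the number of uses of $u$ up to time $n$, and mark the quantities that belong to $g$ with a superscript.

\begin{lemma}[Comparison]\label{path}
There is a random variable $R'\ge0$, independent of $\cF_N$ and with $\E e^{cR'}\le C$, such that $R=R_N+R'$ satisfies, for every $g$,
\[
\min_{j\in\cJ}\big(x_j+Z_N^g(j)\big)\le\bar Z_N+R-\kappa\|\nu_N^g-\nu_N\|_1.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

It remains to find the law of $\bar Z_N$, and to show that $R$ stays small even when $\bar Z_N$ is confined to a unit interval. For small real $z$, let $\Py_z$ and $\E_z$ refer to the same strategy when each $u\in\cS$ produces observations with density $p_0^ue^{\omega(z)\cdot\lambda-\Lambda(z)}$.

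Fix an even probability density $k$ that is positive on $[-1,1]$ and whose Fourier transform $\hat k$ is smooth and supported in $[-1,1]$. The normalized squared transform of an even nonnegative smooth bump on $[-\frac12,\frac12]$ will do. Let $\Xi\sim k$ be independent of everything else; it has all moments. Finally, put
\[
s_n(y)=\frac{y-nD^*}{\sqrt{nV^*}},\qquad G_n(y)=\Phi(s_n(y))-\frac{T^*\big(s_n(y)^2-1\big)\varphi(s_n(y))}{6(V^*)^{3/2}\sqrt n}.
\]

\begin{lemma}[Limit Estimates]\label{local}
There are $z_0>0$ and $L_0\ge1$ such that, for either strategy, any offset, $|z|\le z_0$, $L\ge L_0$ and $n\ge1$,
\begin{gather}
\sup_y\E_z[W_n;\,|\bar Z_n-y|\le1]\le C_x/\sqrt n,\label{La}\\
\sup_y\Big|\Py_z[\bar Z_n-n\Lambda'(z)\le y]-\Phi\Big(\frac y{\sqrt{n\Lambda''(z)}}\Big)\Big|\le C_x/\sqrt n,\label{Lb}\\
\limsup_{n\to\infty}\sqrt n\,\sup_y\big|\Py[\bar Z_n+L\Xi\le y]-G_n(y)\big|\le C_x/L,\label{Lc}\\
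\limsup_{n\to\infty}\int\big|\Py[\bar Z_n\le y]-\Phi(s_n(y))\big|\,dy\le C.\label{Ld}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

No irreducibility of $\zeta_n$ is needed here, so finite alphabets are covered. Theorem \ref{thm1} follows from \eqref{La}, \eqref{Lb} and Lemma \ref{path} by tilting; see Appendix \ref{appE}.

For Theorem \ref{thm2}, we use the negative term in Lemma \ref{path} to show that only the last few experiments need to be optimized. Under Assumption \ref{a3}, the value of this final stage is almost independent of the imbalance at its start. Estimate \eqref{Lc} then gives the expansion. The details are in Appendix \ref{appF}.

\section{Conclusions}
We determined the optimal incorrect-verification probability up to a constant factor, for heterogeneous systems and for active testing problems whose game has a unique solution. For non-lattice problems at a fixed level, we also obtained its exact asymptotic form. A closed form for $\Delta$ remains open. So does the case of games with several solutions, where switching between experiments of different variance may change the $\sqrt N$ term, as it does in coding with feedback \cite{wsa}.

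\appendices

\section{Proofs of Lemmas \ref{game} and \ref{cgf}}\label{appA}
\emph{Lemma \ref{game}.} We use strict complementarity \cite{gt}: every matrix game has a pair of optimal mixed strategies in which a pure strategy has positive weight if and only if it is a best response to the opponent's mixed strategy. By uniqueness, this pair is $(\alpha^*,\beta^*)$. This gives the two identities, the strict inequality for $j\notin\cJ$, and $\sum_j\beta^*(j)D_j^u<D^*$ for $u\notin\cS$.

Let $h\neq0$ be as in the lemma. If the left side of \eqref{sharp} were nonnegative, then $\alpha^*+th$ would be optimal for small $t>0$, contradicting uniqueness. The left side is therefore negative, and \eqref{sharp} follows by compactness and homogeneity.

If $Ah=0$, then $D^*\one\cdot h=\beta^*\cdot Ah=0$, so $h=0$ by \eqref{sharp}. If $A^{\mathsf T}h=0$, then in the same way $\one\cdot h=0$. Hence $\beta^*+th$ is optimal for small $t$, and $h=0$. Thus $A$ is square and invertible.

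\emph{Lemma \ref{cgf}.} Take logarithms in \eqref{eig}. The linearized system at the origin is $A^{\mathsf T}\omega=\Lambda\one$, $\one\cdot\omega=z$. Its only solution is $(\omega,\Lambda)=z(\beta^*,D^*)$. The analytic implicit function theorem gives existence, uniqueness, reality and the first derivatives. Differentiating twice gives
\[
(A^{\mathsf T}\omega''(0))_u+\operatorname{Var}(\beta^*\cdot\lambda(u,Y))=\Lambda''(0).
\]
Average this with weights $\alpha^*(u)$. The first term becomes $D^*\one\cdot\omega''(0)=0$, so $\Lambda''(0)=V^*$.

\section{Proof of Lemma \ref{drift}}\label{appB}
For $\zeta$ with $\bar\zeta=0$, put $\xi_u=(A^{-1}\zeta)_u/\alpha^*(u)$. Define a Euclidean norm by $|\zeta|_*^2=\sum_u\alpha^*(u)\xi_u^2$. Since $\sum_u\alpha^*(u)\xi_u=\bar\zeta/D^*=0$, we have $\min_u\xi_u\le-c|\zeta|_*$.

If $u\in\cS$ is selected, the increment $d$ of the imbalance has mean $A(e_u-\alpha^*)$, where $e_u$ is the $u$-th unit vector. Hence $\E\langle\zeta,d\rangle_*=\xi_u$. This is at most $-c|\zeta|_*$ for a balancing step, and it averages to zero for a step drawn from $\alpha^*$. Also
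\[
|\zeta+d|_*-|\zeta|_*\le\frac{\langle\zeta,d\rangle_*}{|\zeta|_*}+\frac{|d|_*^2}{2|\zeta|_*}.
\]
So under either strategy, $|\zeta_n|_*$ has conditional drift at most $-c$ whenever it exceeds $C$. The same is true of each $B_n^{u,j}$ under the reference strategy. Indeed, $u$ is selected with conditional probability at least $\alpha^*(u)/2$, and the mean increment is then at most $-\kappa/2$ if $B_n^{u,j}$ is large.

Let $O_n$ be any of these processes. Its increments are bounded in absolute value by $C(1+\|\lambda(U_{n+1},Y_{n+1})\|)$. By Assumption \ref{a1}, for small $t>0$,
\[
\E[e^{t(O_{n+1}-O_n)}\mid\cF_n]\le1-ct+Ct^2\qquad\text{on }\{O_n>C\},
\]
and $\E[e^{2t(O_{n+1}-O_n)}\mid\cF_n]\le C$ everywhere. Fix $t$ with $1-ct+Ct^2<1$. Then $e^{tO_n}$ satisfies \eqref{lyap}. Let $W_n$ be the sum of $e^{tO_n}$ over the processes relevant to the strategy. It satisfies \eqref{lyap}, and $W_n\ge e^{\gamma R_n}$ for small $\gamma$.

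For \eqref{easy}, consider the martingales $\cM_n(j)=Z_n(j)-\sum_u\nu_n(u)D_j^u$, $1\le j\le M$. For small $|t|$, their increments have conditional moment generating function at most $e^{Ct^2}$. The Chernoff bound gives, for each $\delta>0$ and any strategy,
\begin{equation}\label{chern}
\Py\big[\|\cM_{n+m}-\cM_n\|\ge w\mid\cF_n\big]\le Ce^{-c_\delta w}\qquad\text{for }w\ge\delta m.
\end{equation}
Our two strategies use only experiments in $\cS$. Hence $\bar Z_n=nD^*+\bar\cM_n$ and, in the coordinates $\cJ$,
\[
A(\nu_n-n\alpha^*)=\zeta_n-x+\bar\cM_n\one-\cM_n.
\]
Since $A$ is invertible, it follows that for every $j$,
\[
Z_n(j)\ge n\sum_u\alpha^*(u)D_j^u-C\big(\|\zeta_n\|+\|x\|+\|\cM_n\|\big).
\]
Now apply Lemma \ref{game}, \eqref{chern} and $\E e^{\gamma\|\zeta_n\|}\le C_x$.

\section{Proof of Lemma \ref{path}}\label{appC}
By its recursion, $B_N^{u,j}$ is the maximum over $i\ge0$ of the sum of $D_j^u-\lambda_j-\kappa$ over the last $i$ entries that the reference strategy has read from stream $u$. For $u\in\cU$ and $j\in\cJ$, let $B_+^{u,j}$ be the supremum over $i\ge0$ of the sum of $\lambda_j-D_j^u-\kappa$ over the first $i$ entries that it has not read. Put $R'=\sum_{u,j}B_+^{u,j}$.

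The unread entries form i.i.d.\ streams independent of $\cF_N$. For small $t>0$,
\[
\E e^{tB_+^{u,j}}\le\sum_{i\ge0}\big(\E e^{t(\lambda_j(u,Y)-D_j^u-\kappa)}\big)^i<\infty.
\]
By H\"older's inequality, $R'$ has the stated properties.

Let $h=\nu_N^g-\nu_N$. It sums to zero and is nonnegative outside $\cS$. Choose $j$ attaining the minimum in \eqref{sharp}. Stream $u$ contributes at most $h_uD_j^u+\kappa|h_u|+B$ to $Z_N^g(j)-Z_N(j)$, where $B=B_+^{u,j}$ if $h_u\ge0$ and $B=B_N^{u,j}$ otherwise. Sum over $u$, and use \eqref{sharp} and $x_j+Z_N(j)\le\bar Z_N+\|\zeta_N\|$.

\section{Proof of Lemma \ref{local}}\label{appD}
Below, $z_0$ is small and $L_0$ is large, and neither depends on $x$. Put
\[
b(t)=\omega(z+it)-\omega(z)-it\beta^*.
\]
Then $\one\cdot b(t)=0$. Also $b(t)=O(|t|)$ uniformly in $z$, and $b(t)=O(|t|^2)$ when $z=0$. By \eqref{eig}, the process
\[
\exp\{(\omega(z+it)-\omega(z))\cdot Z_n-n(\Lambda(z+it)-\Lambda(z))\}
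\]
is a $\Py_z$-martingale. Since $Z_n=\zeta_n-x+\bar Z_n\one$, we obtain
\begin{equation}\label{wald}
\E_z\big[e^{it\bar Z_n+b(t)\cdot\zeta_n}\big]=e^{b(t)\cdot x+n(\Lambda(z+it)-\Lambda(z))}.
\end{equation}
Let $\chi_n(t)$ be $\hat k(Lt)$ times the right side, extended by zero for $|t|>1/L$. It is the Fourier transform of a real signed measure of total mass one with a Schwartz density. Let $F_n$ be the distribution function of this measure. We will compare it with $P_n(y)=\Py_z[\bar Z_n+L\Xi\le y]$.

\emph{Step 1: estimates for $F_n$.} Taylor's formula gives $|\chi_n(t)|\le C_xe^{-cnt^2}$ and, for all real $t$,
\[
\big|\chi_n(t)-e^{itn\Lambda'(z)-nt^2\Lambda''(z)/2}\big|\le C_{x,L}\big(|t|+n|t|^3\big)e^{-cnt^2}.
\]
Fourier inversion therefore yields
\begin{equation}\label{F1}
\sup|F_n'|\le\frac{C_x}{\sqrt{n+1}},\qquad
\sup_y\Big|F_n(y)-\Phi\Big(\frac{y-n\Lambda'(z)}{\sqrt{n\Lambda''(z)}}\Big)\Big|\le\frac{C_{x,L}}{\sqrt n}.
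\end{equation}

Now let $z=0$. Put
\[
p(t)=\Lambda(it)-itD^*+V^*t^2/2,\qquad p_3(t)=T^*(it)^3/6,\qquad a(t)=e^{b(t)\cdot x}\hat k(Lt).
\]
On $|t|\le1/L$ we have $|p|\le V^*t^2/4$, $p-p_3=O(t^4)$ and $a-1=O(t^2)$, with the corresponding bounds on first derivatives. After centering at $nD^*$, the Fourier transform of $d(F_n-G_n)$ is
\[
\delta_n(t)=e^{-nV^*t^2/2}\big[e^{np}(a-1)+(e^{np}-1-np)+n(p-p_3)\big].
\]
For $|t|>1/L$, the bracket is replaced by $-1-np_3$. Bounding each term gives
\[
|\delta_n(t)|+|t\delta_n'(t)|\le C_{x,L}\,t^2(1+nt^2)^3e^{-nV^*t^2/4}.
\]
Apply Fourier inversion to $\delta_n(t)/t$. Apply also Carlson's inequality $\|f\|_1\le C\|\hat f\|_2^{1/2}\|(\hat f)'\|_2^{1/2}$, in which the two norms are $O(n^{-3/4})$ and $O(n^{-1/4})$. The results are
\begin{equation}\label{F2}
\sup|F_n-G_n|\le C_{x,L}/n,\qquad\|F_n-G_n\|_1\le C_{x,L}/\sqrt n.
\end{equation}

\emph{Step 2: comparison of $F_n$ and $P_n$.} Let $h(s)=e^{b(s/L)\cdot\zeta_n}-1$. By \eqref{wald} and inversion,
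\[
F_n(y)-P_n(y)=\frac i{2\pi}\,\E_z\int_{-1}^1e^{is(\bar Z_n-y)/L}\,\frac{h(s)}s\,\hat k(s)\,ds.
\]
Put $\eta_L=L^{-2}$ if $z=0$, and $\eta_L=L^{-1}$ otherwise. For complex $|s|\le2$, convexity of the exponential gives
\[
|h(s)|\le e^{C\eta_L\|\zeta_n\|}-1\le C\eta_LW_n.
\]
Since $h(0)=0$, Cauchy's estimates give the same bound on $[-1,1]$ for $h(s)/s$ and for the first two derivatives of $h(s)$ and $h(s)/s$. Integrate by parts twice, both in the integral above and in its derivative with respect to $y$. With $w(s)=1/(1+s^2)$, this gives
\begin{equation}\label{kernel}
|F_n(y)-P_n(y)|+L|F_n'(y)-P_n'(y)|\le C\eta_L\,\E_z\Big[W_n\,w\Big(\frac{\bar Z_n-y}L\Big)\Big].
\end{equation}

\emph{Step 3: a closed recursion.} Define
\[
a_n=\sup_y\E_zw\Big(\frac{\bar Z_n-y}L\Big),\qquad a_n^W=\sup_y\E_z\Big[W_n\,w\Big(\frac{\bar Z_n-y}L\Big)\Big].
\]
We have $w(s)\le C\sum_{l\in\mathbb Z}w(l)k(s-l)$ and $LP_n'(y)=\E_zk((\bar Z_n-y)/L)$. Hence $a_n\le CL\sup P_n'$. By \eqref{F1} and \eqref{kernel},
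\begin{equation}\label{rec}
a_n\le\frac{C_xL}{\sqrt{n+1}}+\frac CL\,a_n^W.
\end{equation}

Next, the factor $\exp\{|\beta^*\cdot\lambda|/L+\omega(z)\cdot\lambda-\Lambda(z)\}$ tends to $1$ in $L^2(p_0^u)$ as $z\to0$ and $L\to\infty$. By \eqref{lyap} and the Cauchy-Schwarz inequality, there is $\varrho'<1$ such that
\[
\E_z\big[W_{n+1}e^{|\bar Z_{n+1}-\bar Z_n|/L}\mid\cF_n\big]\le\varrho'W_n+C.
\]
Since $w(s+s')\le w(s)e^{|s'|}$, it follows that $a_{n+1}^W\le\varrho'a_n^W+Ca_n$. Inserting \eqref{rec} gives
\[
a_{n+1}^W\le\Big(\varrho'+\frac CL\Big)a_n^W+\frac{C_xL}{\sqrt{n+1}}.
\]
Choose $L_0$ so that $\varrho'+C/L_0<1$. Iterating from $a_0^W\le C_x$ yields
\begin{equation}\label{aw}
a_n\le a_n^W\le C_xL/\sqrt{n+1}.
\end{equation}

\emph{Step 4: conclusion.} Taking $L=L_0$ in \eqref{aw} gives \eqref{La}. By Chebyshev's inequality,
\[
|P_n(y)-\Py_z[\bar Z_n\le y]|\le\Py_z[L|\Xi|\ge|\bar Z_n-y|]\le Ca_n.
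\]
Together with \eqref{F1}, \eqref{kernel} and \eqref{aw} at $L=L_0$, this proves \eqref{Lb}.

For $z=0$, \eqref{kernel} and \eqref{aw} give $\sup|F_n-P_n|\le C_x/(L\sqrt n)$. With \eqref{F2}, this proves \eqref{Lc}.

For \eqref{Ld}, take $z=0$ and $L=L_0$. The integral is at most
\[
L_0\E|\Xi|+\|P_n-F_n\|_1+\|F_n-G_n\|_1+\|G_n-\Phi\circ s_n\|_1.
\]
The second term is at most $C\E W_n$ by \eqref{kernel}, and $\limsup_n\E W_n\le C$. The third term tends to zero by \eqref{F2}. The fourth depends on neither $n$ nor $x$.

\section{Complete Proof of Theorem \ref{thm1}}\label{appE}
In this appendix $x$ is the prior offset, $H=H(\beta^*,\tilde\rho)$, and constants may depend on the prior. For the reference strategy, $R$ is as in Lemma \ref{path}. For the balancing strategy, set $R=R_N$. In both cases there is $\gamma_0\in(0,1]$ with $\E[e^{\gamma_0R}\mid\cF_N]\le CW_N^{1/2}$.

For $\theta=N\Lambda'(z)$, write
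\[
q(\theta)=\sqrt N\,r(z),\qquad\pi_N(\theta)=\frac{e^{-q(\theta)^2/2}}{\sqrt N}.
\]
Note that $q(\theta)^2/2=z\theta-N\Lambda(z)$.

\subsection{Tail Estimates}
\begin{lemma}\label{tail}
After decreasing $z_0$, the following hold for either strategy and all $\theta=N\Lambda'(z)$ with $|z|\le z_0$:
\begin{gather}
\E e^{\gamma_0(R-|\bar Z_N-\theta|)}\le C\pi_N(\theta),\label{T1}\\
\big|\Py[\bar Z_N\le\theta]-Q(q(\theta))\big|\le C\pi_N(\theta).\label{T2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Upsilon=\bar Z_N-\theta$ and $q=q(\theta)$. On $\cF_N$,
\[
\frac{d\Py}{d\Py_z}=e^{-q^2/2}\,e^{-z\Upsilon}\,e^{-(\omega(z)-z\beta^*)\cdot(\zeta_N-x)}.
\]
Since $\omega(z)-z\beta^*=O(z^2)$, the last factor differs from $1$ by at most $Cz^2W_N^{1/2}$. If $z_0\le\gamma_0/2$, the left side of \eqref{T1} is therefore at most $Ce^{-q^2/2}\E_z[W_Ne^{-\gamma_0|\Upsilon|/2}]$. Summing \eqref{La} over unit intervals proves \eqref{T1}.

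For \eqref{T2}, first let $z\le0$. By \eqref{La}, $z^2\E_z[W_Ne^{-|z\Upsilon|}]\le C/\sqrt N$. Hence
\[
e^{q^2/2}\,\Py[\Upsilon\le0]=\E_z[e^{-|z\Upsilon|};\Upsilon\le0]+O(1/\sqrt N).
\]
As a function of $\Upsilon$, the integrand has total variation at most $2$. By \eqref{Lb}, the right side equals $\mathsf m(\sigma)+O(1/\sqrt N)$, where
\[
\mathsf m(\sigma)=e^{\sigma^2/2}Q(\sigma),\qquad\sigma=|z|\sqrt{N\Lambda''(z)}.
\]
We have $\sigma=|q|(1+O(z))$, so $\sigma\ge|q|/2$ and $\big|\sigma-|q|\big|\le Cq^2/\sqrt N$. The standard bounds on Mills' ratio give $|\mathsf m'(s)|\le C/(1+s^2)$ for $s\ge0$. Thus $\mathsf m(\sigma)=\mathsf m(|q|)+O(1/\sqrt N)$, which proves \eqref{T2}. For $z>0$, apply the same argument to $\{\Upsilon>0\}$ and use $Q(q)=1-Q(|q|)$.
\end{proof}

Define $\theta_N$ by $q(\theta_N)=Q^{-1}(\epsilon_N)$, and put $\pi_N=\pi_N(\theta_N)$. The range of $\epsilon_N$ implies $Q^{-1}(\epsilon_N)^2\le2c_0N$. So $\theta_N$ exists for small $c_0$, and the corresponding $|z|$ can be made as small as we wish. By Definition \ref{psidef},
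\[
-\log(e^{-\theta_N}\pi_N)=N\Psi\Big(\frac{Q^{-1}(\epsilon_N)}{\sqrt N}\Big)+\frac12\log N.
\]
We must therefore show that $\phi_N^*$ is within a constant factor of $e^{-\theta_N}\pi_N$.

Differentiation gives, for some $c_1>0$,
\[
\frac d{d\theta}\log\pi_N(\theta)=-z,\qquad\frac d{d\theta}Q(q(\theta))=\frac{\varphi(q(\theta))\,|r'(z)|}{\sqrt N\,\Lambda''(z)}\ge2c_1\pi_N(\theta).
\]
Given any $K>0$, we can choose $c_0$ small and $N_0$ large so that $|z|\le\min\{z_0,(\log2)/K\}$ throughout $[\theta_N-K,\theta_N+K]$. On this interval, $\pi_N(\theta)$ is within a factor $2$ of $\pi_N$. Consequently,
\begin{equation}\label{shift}
Q(q(\theta_N+K))\ge\epsilon_N+c_1K\pi_N,\qquad Q(q(\theta_N-K))\le\epsilon_N-c_1K\pi_N.
\end{equation}
The constant $c_1$, and the constants $C_1$ and $C_2$ below, do not depend on $K$.

\subsection{Strong Converse}
Let $(f,g)$ be feasible, and couple $g$ with the reference strategy. By Lemma \ref{path},
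\[
\cC_N^g\le H+\min_{j\in\cJ}\big(x_j+Z_N^g(j)\big)\le\bar Z_N+R+H.
\]
Lemma \ref{tail} and Markov's inequality give
\[
\Py[\cC_N^g\le\theta]\ge\Py[\bar Z_N\le\theta]-\Py[|\bar Z_N-\theta|\le R+H]\ge Q(q(\theta))-C_1\pi_N(\theta).
\]
Take $K=(2C_1+1)/c_1$ and $\theta=\theta_N+K$. By \eqref{shift}, the right side is at least $\epsilon_N+\pi_N$. Then \eqref{com} gives
\[
\phi_N\ge e^{-\theta}\big(\Py[\cC_N^g\le\theta]-\epsilon_N\big)\ge e^{-K}e^{-\theta_N}\pi_N.
\]

\subsection{Strong Achievability}
Use the balancing strategy. By \eqref{easy} and \eqref{chern}, outside an event of probability $Ce^{-cN}$ we have $Z_N(j)\ge\bar Z_N$ for all $j\notin\cJ$. When this holds, $|\cC_N-\bar Z_N|\le R+C$. After decreasing $z_0$, the exceptional probability is at most $C\pi_N(\theta)$. Lemma \ref{tail} now gives
\[
\Py[\cC_N<\theta]\le Q(q(\theta))+C_2\pi_N(\theta),\qquad\E e^{-\gamma_0|\cC_N-\theta|}\le C_2\pi_N(\theta).
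\]
Take $K=2C_2/c_1$ and $\theta=\theta_N-K$, and declare the system safe if and only if $\cC_N\ge\theta$. By \eqref{shift}, this test is feasible. By \eqref{com} and $\gamma_0\le1$,
\[
\phi_N\le e^{-\theta}\,\E e^{-\gamma_0|\cC_N-\theta|}\le2C_2e^Ke^{-\theta_N}\pi_N.
\]
This completes the proof of Theorem \ref{thm1}.

\section{Complete Proof of Theorem \ref{thm2}}\label{appF}
For $x\in\R^{\cJ}$, define
\[
v_0(x)=\min\Big\{1,\sum_{j\in\cJ}e^{-x_j}\Big\},\qquad v_{m+1}(x)=\min_{u\in\cU}\E v_m(x+\lambda(u,Y)).
\]
By dynamic programming, $v_m(x)=\min_g\E v_0(x+Z_m^g)$, and a deterministic strategy attains the minimum. By induction, $v_m$ is continuous and non-increasing in each coordinate, and $\theta\mapsto v_m(x-\theta\one)$ is a distribution function that is concave in $e^\theta$. The functions $v_m$ do not involve the prior.

Let $S_\ell$ be a sum of $\ell$ i.i.d.\ copies of $\lambda(U,Y)$ with $U\sim\alpha^*$. For integers $\ell,m$ and for $L\ge L_0$, define the distribution functions
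\[
\Gamma_h(\theta)=\E v_m(h+S_\ell-\theta\one),\qquad\tilde\Gamma(\theta)=\E\Gamma_0(\theta-L\Xi).
\]
Unmarked processes belong to the reference strategy with an arbitrary offset $x$.

\subsection{Reduction to the Final Stage}
\begin{lemma}\label{last}
Fix $\ell$ and let $m$ be large enough in terms of $\ell$. If $n=N-\ell-m\ge1$, then for all $\theta$,
\[
0\le\E\Gamma_{\zeta_n}(\theta-\bar Z_n)-v_N(x-\theta\one)\le C_xe^{-cm}/\sqrt n.
\]
\end{lemma}
\begin{proof}
Call $v_0(x+Z_N^g-\theta\one)$ the loss of a strategy $g$. Consider the strategies that begin with $n$ reference steps, followed by $\ell$ steps drawn from $\alpha^*$. Their least expected loss is $\E\Gamma_{\zeta_n}(\theta-\bar Z_n)$. This proves the first inequality.

For the second, let $g$ be deterministic and optimal. We construct a strategy $g'$ of the form just described whose loss is almost as small. The strategies $g$ and $g'$ and an $N$-step run of the reference strategy all use the same streams, and the last two share their first $n$ steps. Put
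\[
m'=\ell+m,\qquad a=\tfrac14\min_{u\in\cS}\alpha^*(u),\qquad\delta=\kappa a/2,
\]
and
\[
y=\bar Z_n+m'D^*-\theta,\qquad\Omega=\bar Z_N-\bar Z_n-m'D^*+R.
\]
By \eqref{chern}, \eqref{lyap} and Lemma \ref{path},
\begin{equation}\label{Om}
\Py[\Omega\ge w\mid\cF_n]\le CW_ne^{-cw}\qquad\text{for }w\ge\delta m'.
\end{equation}
The loss of $g'$ can exceed that of $g$ only if the latter is below $1$. By Lemma \ref{path}, this requires
\begin{equation}\label{need}
y+\Omega>\kappa\|\nu_N^g-\nu_N\|_1.
\end{equation}
The last $m$ steps of $g'$ depend on the $\cF_n$-measurable number $y$.

\emph{Case 1: $y\ge\delta m'$.} Let $g'$ keep drawing from $\alpha^*$. Use $v_0(h)\le\sum_je^{-th_j}$ with a small fixed $t\in(0,1]$. The conditional expected loss of $g'$ is at most
\[
Me^{t\|\zeta_n\|-ty+Ct^2m'}\le MW_ne^{-ty/2}.
\]

\emph{Case 2: $y\le-\delta m'$.} Let $g'$ continue in any way. By \eqref{Om}, the event \eqref{need} has conditional probability at most $CW_ne^{-c|y|}$.

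\emph{Case 3: $|y|<\delta m'$.} Let $g'$ simulate $g$ from time zero. It supplies stream entries that it has already read whenever possible, and otherwise performs the requested experiment, until its budget is spent.

If $\nu_N^g(u)\ge\nu_n(u)+\ell$ for all $u\in\cS$, the simulation uses every stored entry. Then $g'$ and $g$ end with the same observations and the same loss.

Otherwise, consider the event that $\nu_N(u)\ge\nu_n(u)+\ell+am'$ for all $u\in\cS$. Each reference step selects $u$ with conditional probability at least $2a$. So if $\ell\le am'/2$, this event fails with conditional probability at most $Ce^{-cm'}$. When it holds, $\|\nu_N^g-\nu_N\|_1\ge am'$, and \eqref{need} forces $\Omega\ge\delta m'$. The probability of this is bounded by \eqref{Om}.

In all three cases, the conditional expected excess loss is at most $CW_ne^{-c(m+|y|)}$. Take expectations and sum \eqref{La}, with $z=0$, over unit intervals.
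\end{proof}

\subsection{Removing the Imbalance}
For integers $r\ge0$, let
\[
E_r=\sum_{l\in\mathbb Z}\sup\big\{|\Gamma_h(\theta)-\tilde\Gamma(\theta)|:\ \bar h=0,\ \|h\|\le r,\ \theta\in[l,l+1]\big\}.
\]

\begin{lemma}\label{flat}
We have $E_r\le E_0+2r+1$. For fixed $r$ and $L$,
\[
\lim_{\ell\to\infty}\limsup_{m\to\infty}E_r=0.
\]
\end{lemma}
\begin{proof}
Monotonicity of $v_m$ gives
\begin{equation}\label{mono}
\Gamma_{h'}(\theta-\eta)\le\Gamma_h(\theta)\le\Gamma_{h'}(\theta+\eta)\qquad\text{if }\|h-h'\|\le\eta.
\end{equation}
The first claim follows, because $\sum_l[\Gamma_0(l+1+r)-\Gamma_0(l-r)]=2r+1$.

\emph{Step 1: a uniform $L^1$ bound.} For any $x\in\R^{\cJ}$, put
\[
f_m^x(\theta)=v_m(x-\theta\one)-\Phi(s_m(\theta-\bar x)).
\]
We claim that, with $C$ independent of $x$,
\begin{equation}\label{fb}
\|f_m^x-f_m^{x'}\|_1\le3\|x-x'\|,\qquad\limsup_{m\to\infty}\|f_m^x\|_1\le C.
\end{equation}
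The first bound follows from monotonicity, as in \eqref{mono}. For the second, a translation in $\theta$ reduces to the case $\bar x=0$. Let $\sigma(y)=\min\{1,e^{-y}\}$. Lemma \ref{path} at horizon $m$ gives a lower bound on $v_m$, and the reference strategy gives an upper bound:
\[
\E\sigma(\bar Z_m+R-\theta)\le v_m(x-\theta\one)\le\E\sigma(\bar Z_m-R-\log M-\theta).
\]
Hence
\[
\int\big|v_m(x-\theta\one)-\Py[\bar Z_m\le\theta]\big|\,d\theta\le2\E R+\log M+2.
\]
Now $\limsup_m\E R\le C$ by Lemmas \ref{drift} and \ref{path}. Together with \eqref{Ld}, this proves \eqref{fb}.

\emph{Step 2: smoothing by $S_\ell$.} Fix $h\in\R^{\cJ}$ and $\eta>0$. Let $p_\ell$ be the density of $S_\ell+\eta\boldsymbol\Xi$, where $\boldsymbol\Xi$ has i.i.d.\ coordinates with density $k$. The Fourier transform of $p_\ell$ has a fixed compact support. By Assumption \ref{a3}, it is exponentially small in $\ell$ outside any fixed neighborhood of $0$, and $S_1$ has nonsingular covariance. By inversion, the density of $(S_\ell+\eta\boldsymbol\Xi-\E S_\ell)/\sqrt\ell$ converges uniformly to a Gaussian density. By Scheff\'e's lemma it also converges in $L^1$. Thus
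\[
\|p_\ell(\cdot-h)-p_\ell\|_1\to0.
\]

By \eqref{fb}, we have $\|f_m^x\|_1\le C+3\|x\|$ for all $x$ once $m$ is large. The reverse Fatou lemma and \eqref{fb} therefore give
\[
\limsup_m\big\|\E[f_m^{h+S_\ell}-f_m^{S_\ell}]\big\|_1\le6\eta\,\E\|\boldsymbol\Xi\|+C\|p_\ell(\cdot-h)-p_\ell\|_1.
\]
Letting $\ell\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{flatone}
\lim_\ell\limsup_m\big\|\E[f_m^{h+S_\ell}-f_m^{S_\ell}]\big\|_1=0.
\end{equation}

If $\bar h=0$, the function in \eqref{flatone} is $\Gamma_h-\Gamma_0$. We may also average \eqref{flatone} over $h=L\Xi\one$, since the norm is dominated by $3L|\Xi|$. The averaged function differs from $\tilde\Gamma-\Gamma_0$ by a Gaussian term. As $\E\Xi=0$, the $L^1$ norm of that term is at most $CL^2\|(\Phi\circ s_m)''\|_1\le CL^2/\sqrt m$. Hence
\begin{equation}\label{flattwo}
\lim_\ell\limsup_m\|\Gamma_h-\tilde\Gamma\|_1=0\qquad\text{whenever }\bar h=0.
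\end{equation}

\emph{Step 3: from integrals to suprema.} A distribution function $\Gamma$ that is concave in $e^\theta$ is locally Lipschitz, and $\Gamma'(\theta)\le2[\Gamma(\theta)-\Gamma(\theta-1)]$ almost everywhere. This applies to $\tilde\Gamma$ and to each $\Gamma_h$. By \eqref{mono},
\[
\Gamma_h'(\theta)\le2[\Gamma_0(\theta+r)-\Gamma_0(\theta-r-1)]\qquad\text{for }\|h\|\le r.
\]
Using \eqref{mono} again, we see that $\Gamma_h(\theta)-\tilde\Gamma(\theta)$ is Lipschitz in $(h,\theta)$ on the $l$-th set in the definition of $E_r$. The sum over $l$ of the Lipschitz constants is at most $C_r$, uniformly in $\ell$ and $m$.

Let $\mathcal N$ be a finite $\eta$-net of $\{h:\bar h=0,\|h\|\le r\}$, with $\eta\le1$. Compare each supremum with the average, at a nearby net point, over a $\theta$-interval of length $\eta$. This gives
\[
E_r\le\frac1\eta\sum_{h\in\mathcal N}\|\Gamma_h-\tilde\Gamma\|_1+C_r\eta.
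\]
Apply \eqref{flattwo}, and let $\eta\to0$.
\end{proof}

\subsection{Expansion of the Value Function}
Let $\Theta$ be an independent random variable with distribution function $\Gamma_0$. By \eqref{fb}, it is integrable for large $m$. Put
\begin{equation}\label{mudef}
\mu_{\ell,m}=(\ell+m)D^*-\E\Theta.
\end{equation}
Fix $\ell$, $m$ and $L$, and let $n=N-\ell-m$. By \eqref{La},
\[
\Py\big[\|\zeta_n\|\ge r-1,\ \theta-\bar Z_n\in[l,l+1]\big]\le C_xe^{-\gamma r}/\sqrt n.
\]
Summing over $r$ and $l$ gives
\[
\big|\E\Gamma_{\zeta_n}(\theta-\bar Z_n)-\E\tilde\Gamma(\theta-\bar Z_n)\big|\le\frac{C_x}{\sqrt n}\sum_{r\ge1}e^{-\gamma r}E_r.
\]
Moreover, $\E\tilde\Gamma(\theta-\bar Z_n)=\Py[\bar Z_n+L\Xi\le\theta-\Theta]$, to which \eqref{Lc} applies. By Taylor's formula and dominated convergence,
\[
\E G_n(\theta-\Theta)=G_N(\theta+\mu_{\ell,m})+o(1/\sqrt N)
\]
uniformly in $\theta$. Combining these facts with Lemma \ref{last}, we get
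\begin{equation}\label{almost}
\limsup_{N\to\infty}\sqrt N\sup_\theta\big|v_N(x-\theta\one)-G_N(\theta+\mu_{\ell,m})\big|
\le C_x\Big(\frac1L+e^{-cm}+\sum_{r\ge1}e^{-\gamma r}E_r\Big).
\end{equation}

By Lemma \ref{flat}, there is a sequence of triples $(L,\ell,m)$, not depending on $x$, along which the bracket tends to zero. For fixed $\mu$ and $\mu'$,
\[
\sqrt N\,\big[G_N(ND^*+\mu)-G_N(ND^*+\mu')\big]\to\frac{\mu-\mu'}{\sqrt{2\pi V^*}}.
\]
So \eqref{almost}, with $x=0$, shows that $\mu_{\ell,m}$ is Cauchy along this sequence. Let $\mu$ be its limit, and set
\begin{equation}\label{Deltadef}
\Delta=\mu-1-H(\beta^*,\beta^*).
\end{equation}
This constant depends only on the densities. By \eqref{almost}, every offset $x$ satisfies
\begin{equation}\label{value}
\sup_\theta\big|v_N(x-\theta\one)-G_N(\theta+\mu)\big|=o(1/\sqrt N).
\end{equation}

\subsection{Return to Problem (P1)}
Let $x$ be the prior offset and $H=H(\beta^*,\tilde\rho)$. By \eqref{com},
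\[
\mathcal R_N(\theta)\doteq\inf_{f,g}\big(1-\psi_N+e^\theta\phi_N\big)=\inf_g\E\min\{1,e^{\theta-\cC_N^g}\}.
\]
Dropping the alternatives outside $\cJ$ gives $\mathcal R_N(\theta)\ge v_N(x-(\theta-H)\one)$.

For the reverse bound, use the best strategy of the form considered in Lemma \ref{last}. If $\theta=ND^*+O(\sqrt N)$, then by \eqref{easy} and \eqref{chern} the dropped alternatives add an exponentially small amount to its expected loss. Since $m$ can be taken arbitrarily large, \eqref{value} gives
\[
\mathcal R_N(\theta)=G_N(\theta-H+\mu)+o(1/\sqrt N)
\]
for such $\theta$. Now put
\[
\theta_N^*=ND^*-\sqrt{NV^*}\,q+\frac{T^*}{6V^*}(q^2-1)+H-\mu,\qquad\tau_N=\frac{\varphi(q)}{\sqrt{NV^*}}.
\]
Expanding $G_N$ shows that, for each fixed $t\in\R$,
\[
\mathcal R_N(\theta_N^*+t)=\epsilon+\tau_N\big(t+o(1)\big).
\]

The achievable pairs $(1-\psi_N,\phi_N)$ form a convex set, because the agent can choose at random between two strategy pairs. Always declaring the system safe satisfies the constraint strictly. Lagrange duality therefore gives
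\[
\phi_N^*=\sup_\theta e^{-\theta}\big(\mathcal R_N(\theta)-\epsilon\big),
\]
and the function being maximized is concave in $e^{-\theta}$.

Substitute $s=e^{\theta_N^*-\theta}$ and divide by $\tau_Ne^{-\theta_N^*}$. The resulting concave functions of $s>0$ converge pointwise, and hence locally uniformly, to $-s\log s$. This limit has its unique maximum, $1/e$, at the interior point $s=1/e$. By concavity, the suprema converge as well. Therefore
\[
\phi_N^*=\big(1+o(1)\big)\,\tau_N\,e^{-\theta_N^*-1}.
\]
Taking logarithms and using $H+1-\mu=D(\beta^*\|\tilde\rho)-\Delta$ completes the proof of Theorem \ref{thm2}.

\end{document}
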